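\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Blind Identification of Causal Waveforms and Scattering Functions of Overspread Radar Targets with Light Doppler Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scattering function of a randomly varying WSSUS radar target is normally measured by sounding the target with a known waveform. We show that the waveform need not be known. Assume that it is causal and locally square integrable, and that the target is causal, has locally finite power, and has Doppler tails that decay faster than every exponential, uniformly in the delay. This includes all compactly supported scattering functions, of any area and shape. Within this class, the autocorrelation of the echo at one receiver determines both the waveform and the scattering function, up to the unavoidable exchange of a gain and a time-frequency shift. There are no exceptional pairs. The result survives time-gating: the first $T$ seconds of the echo statistics determine the first $T$ seconds of the waveform and of the delay range of the target. Examples show that uniqueness fails for noncausal waveforms, for ideal delta trains, and for Doppler tails slightly heavier than exponential. For pulses of bounded duration and targets in a bounded region, we obtain a strongly consistent blind estimator from repeated noisy soundings.
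\end{abstract}

\section{Introduction}\label{sec:intro}
When a waveform $x$ illuminates a fluctuating radar target, each scatterer returns a delayed and Doppler shifted copy of it, and the receiver records
\[
y(t)=\iint \eta(\tau,\nu)\,e^{i\nu t}x(t-\tau)\dd\tau\dd\nu .
\]
Here $\tau$ is the delay, $\nu$ is the angular Doppler frequency, and $\eta$ is the random \emph{spreading function}. For a target that is wide-sense stationary with uncorrelated scattering (WSSUS) \cite{Bel63,VT01}, the mean power of the scatterers is described by a positive measure $C$ on the $(\tau,\nu)$-plane, the \emph{scattering function}. The echo then has the autocorrelation
\begin{equation}\label{eq:R}
R_{x,C}(t,s)=\mathbb{E}\bigl\{y(t)\overline{y(s)}\bigr\}
=\int e^{i\nu(t-s)}\,x(t-\tau)\overline{x(s-\tau)}\dd C(\tau,\nu).
\end{equation}

Recovering $C$ from \eqref{eq:R} is an old problem \cite{Gre68,Gaa68}. It is hardest for \emph{overspread} targets, whose scattering function does not fit in a rectangle of unit area (with Doppler measured in hertz). Using operator identification theory \cite{KP05,PW06}, Oktay, Pfander and Zheltov \cite{OPZ11} showed that an infinite weighted delta train identifies $C$ if its support is compact and has area less than one. They left the effects of time-gating aside. Pfander and Zheltov \cite{PZ14,PZ15} then removed the restriction on the area.

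These results take the transmitted signal as known, as do estimators that operate during data transmission \cite{AMH99}. That assumption looks indispensable. A Fourier transform turns \eqref{eq:R} into the product of the transform of $C$ and the ambiguity function of $x$, and one finds $C$ by dividing by the second factor. Yet a passive receiver may not know $x$ at all, and an active radar knows it only up to the distortions of its transmitter. We show that, under natural physical assumptions, the product determines both factors.

The \emph{onset} of a nonzero function or measure on $\R$ is the infimum of its essential support. A \emph{causal waveform} is a nonzero $x\in L^2_{\mathrm{loc}}(\R)$ with finite onset. The onset of a scattering function $C$ is that of its delay profile $E\mapsto C(E\times\R)$. We call a nonzero positive Borel measure $C$ \emph{admissible} if its onset is finite, its delay profile is finite on bounded sets, and for every $b>0$ there is $K_b<\infty$ with
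\begin{equation}\label{eq:tails}
\int_{E\times\R}e^{b|\nu|}\dd C(\tau,\nu)\le K_b\,C(E\times\R)\qquad\text{for all Borel sets }E\subset\R .
\end{equation}
Condition \eqref{eq:tails} holds whenever the Doppler spread is bounded. It also holds for Gaussian Doppler spectra whose mean and width are bounded functions of the delay. In Section~\ref{sec:id} we prove the following result. Placing the onsets at $0$ is only a normalization, as Section~\ref{sec:model} explains.

\begin{theorem}\label{thm:main}
Let $x_1,x_2$ be causal waveforms and let $C_1,C_2$ be admissible scattering functions, all with onset $0$. Let $0<T\le\infty$ and suppose that
\[
R_{x_1,C_1}=R_{x_2,C_2}\qquad\text{almost everywhere on }[0,T)^2 .
\]
Then there are $c\in\C\setminus\{0\}$ and $\nu_0\in\R$ such that
\[
x_2(t)=c\,e^{i\nu_0t}x_1(t),\qquad C_2(A)=|c|^{-2}\,C_1\bigl(A+(0,\nu_0)\bigr)
\]
for almost every $t\in[0,T)$ and every Borel set $A\subset[0,T)\times\R$.
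\end{theorem}

The theorem applies to every pulse of finite duration and energy, and to every train of such pulses that is switched on at some time and has locally finite energy. The target may be diffuse or discrete, and its support may have any area. No smoothness, sparsity, genericity or direct path is assumed.

The closest earlier results that we know of concern random translations alone, that is, measures $C$ on the line $\nu=0$. In multireference alignment, Abbe et al.\ \cite{ABL19} recover a cyclic signal with nonvanishing Fourier transform, together with an aperiodic shift distribution, from the first two moments. Al-Ghattas et al.\ \cite{ALSS25} treat translations of functions through second-order statistics and Kotlarski's formula. Both works use the fact that the Fourier transform diagonalizes all the shifts at once, which fails when delay and Doppler shifts occur together. Blind identification from second-order statistics is classical for time-invariant channels with an input of known statistics \cite{TXK94}. Early arrivals have been used as a reference in blind estimation of deterministic ocean channels \cite{MJ06}. Finally, \eqref{eq:R} is Werner's convolution of a measure with a rank one operator \cite{Wer84}, so Theorem~\ref{thm:main} is a blind deconvolution theorem for that operation. We are not aware of an earlier one.

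The proof studies the leading edge of the echo through Laplace transforms at large real arguments, as is done in local uniqueness theorems of inverse spectral theory \cite{Sim99}. The leading term gives $x$ multiplied by an unknown characteristic function, which comes from the Doppler spectrum of the nearest scatterers. The next term, combined with the positivity of $C$, determines this factor up to a modulation. An arbitrary $L^2$ function has no asymptotic expansion at its onset, so the main work is to find arguments at which both terms can be extracted.

Section~\ref{sec:model} describes the model and shows why the hypotheses are needed. Section~\ref{sec:id} contains the proof of Theorem~\ref{thm:main}. Section~\ref{sec:est} constructs a blind estimator, and Section~\ref{sec:concl} lists what remains open.

\section{Overview of the radar model}\label{sec:model}
We write $\widehat g(\xi)=\int g(t)e^{-i\xi t}\dd t$, $M_\nu g(t)=e^{i\nu t}g(t)$ and $x_{\tau,\nu}(t)=e^{i\nu t}x(t-\tau)$. Let $x$ be causal and $C$ admissible. On $(-\infty,T)^2$ with $T$ finite, \eqref{eq:R} is a Bochner integral in $L^2$. It is the kernel of a positive operator with trace
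\begin{equation}\label{eq:trace}
\int\!\!\int_{-\infty}^{T}|x(t-\tau)|^2\dd t\dd C(\tau,\nu).
\end{equation}
This trace is positive exactly when $T$ exceeds the sum of the onsets of $x$ and $C$. That sum, the arrival time of the echo, is therefore determined by $R_{x,C}$.

We call two pairs \emph{equivalent} if, for some $c\ne0$ and $(\tau_0,\nu_0)\in\R^2$,
\begin{equation}\label{eq:equiv}
x_2(t)=c\,e^{i\nu_0t}x_1(t-\tau_0),\qquad C_2(A)=|c|^{-2}C_1\bigl(A+(\tau_0,\nu_0)\bigr).
\end{equation}
Equivalent pairs have the same autocorrelation. By starting the clock at the arrival time and passing to an equivalent pair, we can make both onsets $0$. Hence Theorem~\ref{thm:main} with $T=\infty$ says that $R_{x,C}$ determines the equivalence class of $(x,C)$ among all causal waveforms and admissible targets. Band-limited waveforms can be treated as well.

\begin{corollary}\label{cor:compact}
Let $x_1,x_2\in L^2(\R)$ be nonzero, and let $C_1,C_2$ be nonzero finite positive measures with compact support. Suppose that $x_1$ or $\widehat{x_1}$ vanishes on a half-line. If $R_{x_1,C_1}=R_{x_2,C_2}$, then the two pairs are equivalent.
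\end{corollary}

\begin{proof}
If $x_1$ vanishes on a left half-line, then so does $x_2$, by \eqref{eq:trace}, and Theorem~\ref{thm:main} applies. The Fourier transform of $x_{\tau,\nu}$ is a unimodular multiple of $(\widehat x)_{\nu,-\tau}$. Conjugating the operator $R_{x,C}$ by the Fourier transform thus replaces $x$ by a multiple of $\widehat x$ and rotates $C$ by a right angle. Doing this once, twice or three times reduces the other cases to the first.
\end{proof}

The next three examples exhibit inequivalent pairs with the same autocorrelation. Each violates one hypothesis of Theorem~\ref{thm:main}. The first uses the classical product formula
\begin{equation}\label{eq:product}
\int R_{x,C}\bigl(s+\tfrac u2,s-\tfrac u2\bigr)e^{-i\omega s}\dd s=A_x(u,\omega)\int e^{i(\nu u-\tau\omega)}\dd C(\tau,\nu),
\end{equation}
where $A_x(u,\omega)=\int x(s+\frac u2)\overline{x(s-\frac u2)}e^{-i\omega s}\dd s$ is the ambiguity function.

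\begin{example}[Noncausal waveforms]\label{ex:hermite}
Let $x_1(t)=\pi^{-1/4}e^{-t^2/2}$ and $x_2(t)=\sqrt2\,t\,x_1(t)$. Then $A_{x_2}=\bigl(1-\frac12(u^2+\omega^2)\bigr)A_{x_1}$. With $w=(\tau^2+\nu^2)/6$, take the compactly supported densities
\[
C_1=w(1-w^2)_+,\qquad C_2=(1-w)_+^3 .
\]
The function $C_2$ is twice continuously differentiable, and $\frac12\nabla^2C_2=(1-w)_+(3w-1)$. Hence $C_1=C_2+\frac12\nabla^2C_2$, and \eqref{eq:product} gives $R_{x_1,C_1}=R_{x_2,C_2}$.
\end{example}

\begin{example}[Ideal delta trains]\label{ex:delta}
Let $U$ be the uniform probability measure on $[-\pi,\pi]$, and put
\[
x_1=\delta_0,\quad C_1=\one_{[0,2]}\dd\tau\otimes U,\qquad
x_2=\delta_0+\delta_1,\quad C_2=\one_{[0,1]}\dd\tau\otimes U .
\]
The cross terms in $R_{x_2,C_2}$ carry the factor $\int e^{\pm i\nu}\dd U=0$. Both autocorrelations equal the distribution $\one_{[0,2]}(t)\,\delta(t-s)$.
\end{example}

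\begin{example}[Almost exponential Doppler tails]\label{ex:ingham}
By Ingham's theorem \cite{Ing34}, there is a nonzero continuous $f$ supported in $[-\frac14,\frac14]$ with
\[
|\widehat f(\nu)|=O\bigl(\exp(-|\nu|/\log^2(e+|\nu|))\bigr).
\]
Let $P$ be the probability measure with density proportional to $|\widehat f|^2$. Its characteristic function vanishes outside $[-\frac12,\frac12]$. For a nonzero smooth pulse $g$ supported in $[0,\frac14]$, put
\[
x_1=g,\quad C_1=(\delta_0+\delta_1)\otimes P,\qquad
x_2=g+g(\cdot-1),\quad C_2=\delta_0\otimes P .
\]
The cross terms in $R_{x_2,C_2}$ involve only lags $|t-s|\ge\frac34$, so they vanish, and again $R_{x_1,C_1}=R_{x_2,C_2}$.
\end{example}

\section{Blind scattering function identification}\label{sec:id}
It suffices to prove Theorem~\ref{thm:main} for finite $T$. Indeed, $c$ and $\nu_0$ are determined by the restrictions of $x_1$ and $x_2$ to any initial interval, so they do not depend on $T$.

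Fix $T<\infty$. Replace $x_j$ by $x_j\one_{[0,T)}$ and $C_j$ by its restriction to $[0,T)\times\R$. This does not change $R_j:=R_{x_j,C_j}$ on $[0,T)^2$. Now $x_j\in L^2(\R)$, the measures $C_j$ are finite, and
\begin{equation}\label{eq:Delta}
\Delta:=R_1-R_2\in L^2(\R^2)\quad\text{vanishes outside }[0,2T]^2\setminus[0,T)^2 .
\end{equation}
Let $X_j(p)=\int x_j(t)e^{-pt}\dd t$. For $a\ge0$ define
\[
m_j(a)=\int e^{-a\tau}\dd C_j,\qquad \mathrm{d}Q_{j,a}=\frac{e^{-a\tau}}{m_j(a)}\dd C_j ,
\]
and let $P_{j,a}$ be the $\nu$-marginal of the probability measure $Q_{j,a}$. By \eqref{eq:tails},
\begin{equation}\label{eq:moments}
\int e^{b|\nu|}\dd P_{j,a}(\nu)\le K_b\qquad(a\ge0,\ b>0).
\end{equation}
Since $C_j$ has onset $0$, we have, as $a\to\infty$ and for each fixed $\delta>0$,
\begin{equation}\label{eq:concentrate}
\log m_j(a)=o(a),\qquad Q_{j,a}\{\tau\ge\delta\}\le e^{-\delta a+o(a)} .
\end{equation}
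Below we work along sequences indexed by $n$, and estimates are asserted for large $n$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on the running variables.

The first lemma finds points near which a Laplace transform varies slowly, but not too slowly.

\begin{lemma}\label{lem:select}
Let $\mathcal H$ be a separable Hilbert space, and let $f\in L^2(\R;\mathcal H)$ have compact support and onset $0$. Put $F(p)=\int f(t)e^{-pt}\dd t$ and $h(a)=-\log\norm{F(a)}$ for $a>0$. There are positive sequences $a_n\to\infty$ and $\eps_n\to0$, with $a_n\eps_n\to\infty$, such that
\begin{enumerate}
\item[(i)] $h(a_n)=o(a_n)$;
\item[(ii)] $\norm{F(p)}\le e^{21\eps_n|p-a_n|}\norm{F(a_n)}$ whenever $\Re p>0$;
\item[(iii)] $h'(a_n)\ge\eps_n^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $f$ by a constant, we may assume that $\norm{F(p)}\le1/e$ for $\Re p\ge0$. Then $h\ge1$, and $h(a)\to\infty$ as $a\to\infty$.

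We first recall why $\liminf_{a\to\infty}h(a)/a=0$. Otherwise $\norm{F(a)}\le e^{-\delta a}$ for some $\delta>0$ and all large $a$. For $\zeta\in\mathcal H$, the function $\int_0^\delta\langle f(t),\zeta\rangle e^{p(\delta-t)}\dd t$ is entire of exponential type. It is bounded on the closed left half-plane and on the positive axis. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants it is bounded, hence constant, and its limit at $-\infty$ is $0$. So $f$ vanishes on $[0,\delta]$, a contradiction.

Consider the continuous function
\[
a\longmapsto h(a)^{-1/2}-n\,a^{-1/2},
\]
where $h^{-1/2}=0$ at the zeros of $F$. It is nonpositive for $a\le n^2$, tends to $0$ at infinity, and is positive somewhere. It therefore attains a maximum $\mu>0$ at some $a_n>n^2$. Put $h_n=h(a_n)$ and $\eps_n=h_n/a_n$. Positivity of $\mu$ gives $\eps_n<n^{-2}$, which proves (i). Also $a_n\eps_n=h_n\to\infty$. The derivative vanishes at the maximum, so $h'(a_n)=n\eps_n^{3/2}$. This proves (iii).

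The function $\theta(p)=(\mu+np^{-1/2})^{-2}$ is holomorphic for $\Re p>0$. By maximality, $\theta\le h$ on the positive axis, with equality at $a_n$. Write $z=p-a_n$ and $\rho=a_n/2$. On the disc $|z|\le\rho$ we have $\Re p^{-1/2}\ge\frac12a_n^{-1/2}$, so $|\theta|\le4h_n$ there. The subharmonic function $v=\log\norm F+\Re\theta$ is thus at most $0$ on the real diameter and at most $4h_n$ on the disc. The maximum principle in each half-disc gives, for $|z|<\rho$,
\[
v(p)\le4h_n\cdot\frac2\pi\Bigl|\arg\frac{\rho+z}{\rho-z}\Bigr|\le4h_n\cdot\frac{4|z|}{\pi\rho}\le11\eps_n|z| .
\]
The Schwarz lemma gives $|\theta(p)-h_n|\le5h_n|z|/\rho=10\eps_n|z|$. Hence $\log\norm{F(p)}\le-h_n+21\eps_n|z|$ for $|z|<\rho$. For $|z|\ge\rho$ we have $\log\norm{F(p)}\le0\le-h_n+2\eps_n|z|$. This proves (ii).
\end{proof}

We now read off the leading term of the echo.

\begin{lemma}\label{lem:edge}
There are a constant $c\ne0$ and probability measures $\Phi_1,\Phi_2$ on $\R$, with all exponential moments finite, such that the functions $\varphi_j(t)=\int e^{i\nu t}\dd\Phi_j(\nu)$ satisfy
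\[
\varphi_1x_1=c\,\varphi_2x_2\qquad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
Let $f_j(t)\in L^2(C_j)$ be the function $(\tau,\nu)\mapsto e^{i\nu t}x_j(t-\tau)$. By \eqref{eq:trace}, $f_j$ has onset $0$. Its Laplace transform is $F_j(p)=e^{-(p-i\nu)\tau}X_j(p-i\nu)$, and
\begin{equation}\label{eq:S}
\begin{split}
S_j(p):=\norm{F_j(p)}^2&=\iint R_j(t,s)e^{-pt-\bar ps}\dd t\dd s\\
&=m_j(2\Re p)\int|X_j(p-i\nu)|^2\dd P_{j,2\Re p}(\nu).
\end{split}
\end{equation}
Apply Lemma~\ref{lem:select} to $f_1\oplus f_2$. By \eqref{eq:Delta} we have $S_1(a_n)-S_2(a_n)=O(e^{-Ta_n})$, while $S_1(a_n)+S_2(a_n)=e^{-o(a_n)}$ by (i). So each $S_j(a_n)$ is at least a third of the sum, and
\begin{equation}\label{eq:Sslow}
S_j(a_n)=e^{-o(a_n)},\qquad S_j(p)\le3e^{42\eps_n|p-a_n|}S_j(a_n)\quad(\Re p>0).
\end{equation}

Fix $j$ and omit it from the notation. Put $N_n^2=S(a_n)/m(2a_n)$ and $\tau_n=\int\tau\dd Q_{2a_n}$. Then $\tau_n\to0$ by \eqref{eq:concentrate}, and Jensen's inequality gives $m(2\Re p)\ge m(2a_n)e^{-2\tau_n|p-a_n|}$. With $\beta_n=21\eps_n+\tau_n\to0$, we obtain from \eqref{eq:S} and \eqref{eq:Sslow} that
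\[
\int|X(p-i\nu)|^2\dd P_{2\Re p}(\nu)\le3N_n^2e^{2\beta_n|p-a_n|}.
\]
By \eqref{eq:moments} there is $B$ with $P_a([-B,B])\ge\frac12$ for all $a$. Given $p_0$ with $\Re p_0>1$, integrate the last inequality over the rectangle $|\Re(p-p_0)|\le1$, $|\Im(p-p_0)|\le B+1$, first in $\Im p$. The left side is then at least half the integral of $|X|^2$ over the square of side $2$ centered at $p_0$. By subharmonicity,
\[
|X(p_0)|\lesssim N_ne^{\beta_n|p_0-a_n|}.
\]
Consequently a subsequence of $G_n(z)=X(a_n+z)/N_n$ converges locally uniformly to a bounded entire function, that is, to a constant $\gamma$. The same bound and \eqref{eq:moments} yield
\begin{equation}\label{eq:Gn}
\sup_{a\ge0}\int|G_n(-i\nu)-\gamma|^2\dd P_a(\nu)\longrightarrow0 .
\end{equation}
Since $\int|G_n(-i\nu)|^2\dd P_{2a_n}=1$, we have $|\gamma|=1$.

By \eqref{eq:moments} and \eqref{eq:concentrate}, along a further subsequence $Q_{a_n}$ converges weakly to $\delta_0\otimes\Phi$, where $\Phi$ is a probability measure satisfying the bounds \eqref{eq:moments}. Put $w_n=m(a_n)N_n$. Then
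\[
\frac1{w_n}\int R(t,s)e^{-a_ns}\dd s=\int e^{i\nu(t-\tau)}x(t-\tau)\,\overline{G_n(-i\nu)}\dd Q_{a_n}(\tau,\nu).
\]
The function $e^{i\nu(\cdot-\tau)}x(\cdot-\tau)\in L^2$ depends boundedly and continuously on $(\tau,\nu)$. By \eqref{eq:Gn}, the right side therefore converges weakly in $L^2$ to $\bar\gamma\varphi x$. This limit is nonzero, since $\varphi$ is entire and $\varphi(0)=1$.

Choose one subsequence that works for $j=1,2$. By \eqref{eq:Delta}, the functions $\int R_j(\cdot,s)e^{-a_ns}\dd s$ differ by $O(e^{-Ta_n})$ in $L^2[0,T)$, while $w_{j,n}=e^{-o(a_n)}$. Divide by $\max_jw_{j,n}$ and pass to a last subsequence. We obtain
\[
b_1\bar\gamma_1\varphi_1x_1=b_2\bar\gamma_2\varphi_2x_2\quad\text{on }[0,T),\qquad b_1,b_2\ge0,\quad\max(b_1,b_2)=1 .
\]
Both sides vanish outside $[0,T)$. One side is nonzero, so both are, and the lemma follows.
\end{proof}

The next term will be available only after smoothing, so we need a quantitative way to divide a smoothed identity by a rough function. Fix a Schwartz function $k$ with $\int k=1$ and $\widehat k$ supported in $[-1,1]$. Given a positive sequence $\eps=\eps_n\to0$, put
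\[
\Omega=\eps^{-1/8},\qquad k_\Omega(u)=\Omega k(\Omega u),\qquad I=[0,T/2],\qquad \norm g_*=\norm{k_\Omega*g}_{L^2(I)} .
\]
The seminorm $\norm\cdot_*$ depends on $n$ and is defined for tempered distributions. Derivatives of $L^2$ functions are taken in that sense. For every fixed $\delta>0$,
\begin{equation}\label{eq:ktail}
\int_{|v|\ge\delta}\bigl(|k_\Omega(v)|+|k_\Omega'(v)|\bigr)\dd v=O(\Omega^{-16})=O(\eps^2).
\end{equation}

\begin{lemma}\label{lem:divide}
Let $x\in L^2(\R)$ be nonzero on a subset of $I$ of positive measure, and let $\sigma_n=O(\eps_n)$ be complex numbers. Let $d_n$ be entire functions that are bounded on each horizontal strip, uniformly in $n$. If $\norm{d_n\cdot(x+\sigma_nx')}_*=O(\eps_n^{7/4})$, then
\[
\max_{|z|\le1}|d_n(z)|=O(\eps_n^{5/3}).
\]
\end{lemma}

\begin{proof}
We omit $n$. Put $\rho=T+2$ and $D=\max_{|z|\le\rho}|d(z)|$. By Cauchy's estimates, $|d|$ and $|d'|$ are at most $D$ on $I+[-1,1]$, and they are $O(1)$ on $\R$. Split the convolutions at $|v|=1$, and use \eqref{eq:ktail} and $dx'=(dx)'-d'x$. This gives
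\[
\norm{k_\Omega*(dx)-d\cdot(k_\Omega*x)}_{L^2(I)}\lesssim D/\Omega+\eps^2,\qquad \norm{dx'}_*\lesssim\Omega D+\eps^2 .
\]
The hypothesis now implies
\[
\norm{d\cdot(k_\Omega*x)}_{L^2(I)}\lesssim\eps^{1/8}D+\eps^{7/4}.
\]
Since $k_\Omega*x\to x$ in $L^2$, there is $\alpha\in(0,1)$, independent of $n$, such that $|k_\Omega*x|\ge\alpha$ on a subset of $I$ of measure at least $2\alpha$. By Chebyshev's inequality, there is a set $E=E_n\subset I$ of measure at least $\alpha$ with
\begin{equation}\label{eq:smallE}
\sup_E|d|\lesssim\eps^{1/8}D+\eps^{7/4}.
\end{equation}

We propagate this bound by an inequality of Remez type. For any $\ell\ge1$, the set $E$ contains $\ell+1$ points with consecutive gaps at least $\alpha/(2\ell)$. Lagrange interpolation at these points shows that every polynomial $q$ of degree at most $\ell$ satisfies
\[
\max_{|z|\le\rho}|q(z)|\le\sum_{r=0}^{\ell}\frac{(4\rho\ell/\alpha)^\ell}{r!\,(\ell-r)!}\,\sup_E|q|\le A^\ell\sup_E|q|,\qquad A=\frac{8e\rho}{\alpha}.
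\]
Choose $\ell$ with $A^\ell\le\eps^{-1/16}<A^{\ell+1}$, and let $q$ be the Taylor polynomial of $d$ of degree $\ell$ at $0$. Cauchy's estimates on the fixed circle $|z|=2A^{48}\rho$ give $|d-q|\lesssim A^{-48(\ell+1)}\le\eps^3$ on $|z|\le\rho$. Together with \eqref{eq:smallE}, this yields
\[
D\lesssim\eps^{-1/16}\bigl(\eps^{1/8}D+\eps^{7/4}+\eps^3\bigr)\lesssim\eps^{1/16}D+\eps^{27/16}.
\]
For large $n$ the first term on the right can be absorbed, and $27/16>5/3$.
\end{proof}

Replacing $(x_2,C_2)$ by $(cx_2,|c|^{-2}C_2)$, we may assume that $c=1$ in Lemma~\ref{lem:edge}. Thus
\begin{equation}\label{eq:edge}
\varphi_1x_1=\varphi_2x_2 .
\end{equation}

\begin{lemma}\label{lem:rigid}
There is $\nu_0\in\R$ such that $\varphi_1(t)=e^{i\nu_0t}\varphi_2(t)$ for all $t$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:select} afresh, this time to $f=(x_1,x_2)$ with values in $\C^2$. Write $a=a_n$, $\eps=\eps_n$ and $N=\norm{F(a)}=e^{-o(a)}$. Since $\eps\ge1/a$, every quantity of size $e^{-\delta a+o(a)}$ with fixed $\delta>0$ is $O(\eps^2)$.

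\emph{Step 1: a common first-order expansion.}
Property (ii) and Cauchy's estimates on circles of radius $1/\eps<a$ give
\begin{equation}\label{eq:cauchy}
|X_j^{(r)}(a+i\xi)|\lesssim N\eps^re^{21\eps|\xi|}\qquad(r=0,1,2,\ \xi\in\R).
\end{equation}
The Laplace transform of \eqref{eq:edge} is
\[
\int X_1(p-i\nu)\dd\Phi_1(\nu)=\int X_2(p-i\nu)\dd\Phi_2(\nu).
\]
Evaluate this identity and its derivative at $p=a$, and use \eqref{eq:cauchy} to replace $a-i\nu$ by $a$. We find
\[
X_1(a)-X_2(a)=O(N\eps),\qquad X_1'(a)-X_2'(a)=O(N\eps^2).
\]
Hence $|X_j(a)|\ge N/2$ for both $j$, and the two logarithmic derivatives at $a$ differ by $O(\eps^2)$. Put $\sigma=-\overline{X_1'(a)/X_1(a)}$. The number $h'(a)$ is a convex combination of the two numbers $-\Re\bigl(X_j'(a)/X_j(a)\bigr)$, so it equals $\Re\sigma+O(\eps^2)$. By \eqref{eq:cauchy} and (iii),
\begin{equation}\label{eq:sigma}
\sigma=O(\eps),\qquad\Re\sigma\ge\tfrac12\eps^{3/2}.
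\end{equation}
Taylor's formula gives, for $j=1,2$,
\begin{equation}\label{eq:symbol}
\overline{X_j(a+i\xi)/X_j(a)}=1+i\sigma\xi+O\bigl(\eps^2(1+\xi^2)e^{21\eps|\xi|}\bigr).
\end{equation}

Put $w_j=m_j(a)\overline{X_j(a)}$, so that $|w_j|=e^{-o(a)}$. The statements \eqref{eq:edge}, \eqref{eq:sigma}, \eqref{eq:symbol} and the conclusion of the lemma are symmetric in the two indices. After passing to a subsequence, we may therefore assume that $\kappa=w_2/w_1$ satisfies $|\kappa|\le1$.

\emph{Step 2: the echo identity to first order.}
For $g\in L^2(\R)$ define
\[
Z_jg(u)=\frac1{\overline{X_j(a)}}\int g(s+u)\overline{x_j(s)}e^{-as}\dd s .
\]
This is the Fourier multiplier whose symbol is the left side of \eqref{eq:symbol}. After modulation by $\nu$ and convolution with $k_\Omega$, only frequencies $|\xi|\le\Omega+|\nu|$ contribute. Since $\eps\Omega\le1$ and $\eps^2\Omega^2=\eps^{7/4}$, Plancherel's theorem gives
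\begin{equation}\label{eq:Z}
\norm{M_\nu(Z_jg-g-\sigma g')}_*\lesssim\eps^{7/4}e^{|\nu|}\norm g_2 .
\end{equation}

Now integrate the gated autocorrelation along lines of constant lag:
\[
\Lambda_j(u)=\int\one_{\{s+u<T\}}R_j(s+u,s)e^{-as}\dd s .
\]
By \eqref{eq:Delta}, only $s\ge T$ contributes to $\Lambda_1-\Lambda_2$. Therefore
\begin{equation}\label{eq:Lambda}
\norm{\Lambda_1/w_1-\kappa\Lambda_2/w_2}_2=|w_1|^{-1}\norm{\Lambda_1-\Lambda_2}_2\lesssim|w_1|^{-1}e^{-Ta}\lesssim\eps^2 .
\end{equation}
On the other hand, insert \eqref{eq:R} and replace $s$ by $s+\tau$. With $g_{j,\tau}=x_j\one_{[T-\tau,T)}$, this gives
\begin{equation}\label{eq:LambdaZ}
\Lambda_j/w_j=\int M_\nu Z_j(x_j-g_{j,\tau})\dd Q_{j,a}(\tau,\nu).
\end{equation}

The terms $g_{j,\tau}$ come from the gate, and they are negligible. To see this, use the identity
\[
k_\Omega*(M_\nu g')=k_\Omega'*(M_\nu g)-i\nu\,k_\Omega*(M_\nu g).
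\]
For all $\tau$ it gives $\norm{M_\nu(g_{j,\tau}+\sigma g_{j,\tau}')}_*\lesssim1+|\nu|$. For $\tau\le T/4$, the support of $g_{j,\tau}$ has distance at least $T/4$ from $I$, and \eqref{eq:ktail} improves the bound to $\eps^2(1+|\nu|)$. The remaining delays have $Q_{j,a}$-measure $O(\eps^2)$ by \eqref{eq:concentrate}. By \eqref{eq:tails}, the integral of $1+|\nu|$ over them is $O(\eps^2)$ as well.

Multiplication by $\varphi_2^2$ is the average of the modulations $M_{\nu'}$ with respect to $\Phi_2*\Phi_2$. Apply \eqref{eq:Z} and the bounds just obtained with $\nu+\nu'$ in place of $\nu$, and integrate, using the exponential moments. From \eqref{eq:LambdaZ} we get
\[
\bigl\lVert\varphi_2^2\bigl(\Lambda_j/w_j-\psi_j\cdot(x_j+\sigma x_j')\bigr)\bigr\rVert_*\lesssim\eps^{7/4},\qquad
\psi_j(u):=\int e^{i\nu u}\dd P_{j,a}(\nu).
\]
Combined with \eqref{eq:Lambda}, this gives
\begin{equation}\label{eq:first}
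\bigl\lVert\varphi_2^2\bigl(\psi_1\cdot(x_1+\sigma x_1')-\kappa\psi_2\cdot(x_2+\sigma x_2')\bigr)\bigr\rVert_*\lesssim\eps^{7/4}.
\end{equation}

\emph{Step 3: removing the waveform.}
Let $W=\varphi_2\varphi_1'-\varphi_2'\varphi_1$. By \eqref{eq:edge},
\[
\varphi_2^2x_2=\varphi_1\varphi_2x_1,\qquad\varphi_2^2x_2'=\varphi_1\varphi_2x_1'+Wx_1 .
\]
The distribution inside the seminorm in \eqref{eq:first} therefore equals
\[
d\cdot(x_1+\sigma x_1')+\sigma^2\kappa\psi_2Wx_1',\qquad\text{where}\quad
d=\varphi_2^2\psi_1-\kappa\varphi_1\varphi_2\psi_2-\sigma\kappa\psi_2W .
\]
By \eqref{eq:moments}, the entire functions $\varphi_j$ and $\psi_j$, and hence their derivatives, are bounded on every horizontal strip, uniformly in $n$. The same is then true of $d$, and $\norm{\sigma^2\kappa\psi_2Wx_1'}_*\lesssim\eps^2\Omega\le\eps^{7/4}$. Since $x_1$ has onset $0$, Lemma~\ref{lem:divide} applies and gives $d=O(\eps^{5/3})$ on the closed unit disc.

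\emph{Step 4: positivity.}
Let $v\in[-1,1]$. The numbers $\varphi_j(iv)$ and $\psi_j(iv)$ are integrals of $e^{-\nu v}$ against probability measures. They are real, and they lie in $[1/K_1,K_1]$ by \eqref{eq:moments} and Jensen's inequality. Define
\[
\lambda(v)=\frac{\mathrm d}{\mathrm dv}\log\frac{\varphi_1(iv)}{\varphi_2(iv)}=\frac{iW(iv)}{\varphi_1(iv)\varphi_2(iv)} .
\]
This function is real and does not depend on $n$. Dividing the bound for $d(iv)$ by $(\varphi_1\varphi_2\psi_2)(iv)$, we obtain
\[
\frac{\varphi_2\psi_1}{\varphi_1\psi_2}(iv)=\kappa\bigl(1-i\sigma\lambda(v)\bigr)+O(\eps^{5/3}).
\]
At $v=0$ the left side is $1$, so $\kappa=1+O(\eps)$. Subtracting the identity at $v=0$ gives
\[
\frac{\varphi_2\psi_1}{\varphi_1\psi_2}(iv)-1=-i\sigma\bigl(\lambda(v)-\lambda(0)\bigr)+O(\eps^{5/3}).
\]
The left side is real. Taking imaginary parts and using \eqref{eq:sigma}, we find
\[
|\lambda(v)-\lambda(0)|\lesssim\frac{\eps^{5/3}}{\Re\sigma}\lesssim\eps^{1/6}\longrightarrow0 .
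\]
So $\lambda$ is constant on $[-1,1]$, and $\varphi_1(iv)=e^{\lambda(0)v}\varphi_2(iv)$ there. Analytic continuation proves the lemma, with $\nu_0=-\lambda(0)$.
\end{proof}

It remains to recover the target once the waveform is known. For this we use Titchmarsh's convolution theorem: the onset of the convolution of two nonzero compactly supported distributions on $\R$ is the sum of their onsets \cite{Tit26}, \cite[Theorem~4.3.3]{Hor90}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The zeros of $\varphi_2$ are isolated, so \eqref{eq:edge} and Lemma~\ref{lem:rigid} give $x_2=M_{\nu_0}x_1$. Passing once more to an equivalent pair, we may assume that $x_1=x_2=x$. We must show that $C_1=C_2$ on $[0,T)\times\R$.

For real $u$ put
\[
g_u(s)=x(s+u)\overline{x(s)},\qquad\mu_u(E)=\int_{E\times\R}e^{i\nu u}\dd(C_1-C_2).
\]
Then $\Delta(s+u,s)=(\mu_u*g_u)(s)$. For almost every $u>0$, this convolution vanishes almost everywhere on $(-\infty,T-u)$.

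Fix $\delta\in(0,T/2)$. Since $g_u\to|x|^2$ in $L^1$ as $u\to0$, the function $g_u$ is nonzero and has onset less than $\delta$ for all small $u$. By Titchmarsh's theorem, $\mu_u$ vanishes on $[0,T-2\delta)$ for almost every sufficiently small $u\in(0,\delta)$. For a Borel set $E\subset[0,T-2\delta)$, the function $u\mapsto\mu_u(E)$ is entire by \eqref{eq:tails}, so it vanishes identically. Uniqueness of Fourier transforms gives $C_1(E\times E')=C_2(E\times E')$ for every Borel set $E'\subset\R$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Blind scattering function estimation}\label{sec:est}
In practice the autocorrelation has to be estimated from finitely many echoes. As in \cite{OPZ11}, we assume independent soundings with one fixed waveform, but the receiver now knows only a bound on its duration.

Fix $T_0>0$ and a compact rectangle $\mathcal B\subset\R^2$ of any area. Let $\mathcal K$ be the set of pairs $(x,C)$ in which $x\in L^2(\R)$ is supported in $[0,T_0]$, $\norm x_2=1$, and $C$ is a nonzero finite positive measure on $\mathcal B$. Let $(x,C)\in\mathcal K$ be the true pair.

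We observe independent copies $z^{(1)},\dots,z^{(L)}$ of $z=y+\zeta$. Here $y$ is an $L^2(\R)$-valued echo with autocorrelation $R=R_{x,C}$. The noise $\zeta$ is independent of $y$ and has mean zero, finite mean energy and known autocorrelation $R_\zeta$. Neither process needs to be Gaussian. Put
\[
R_L(t,s)=\frac1L\sum_{l=1}^Lz^{(l)}(t)\overline{z^{(l)}(s)}-R_\zeta(t,s).
\]
We identify kernels with operators and write $\norm\cdot_{\mathrm{tr}}$ for the trace norm. The estimator is any pair $(x_L,C_L)\in\mathcal K$ with
\begin{equation}\label{eq:estimator}
\norm{R_{x_L,C_L}-R_L}_{\mathrm{tr}}\le\inf_{(\tilde x,\tilde C)\in\mathcal K}\norm{R_{\tilde x,\tilde C}-R_L}_{\mathrm{tr}}+\frac1L .
\end{equation}

\begin{theorem}\label{thm:est}
Under these assumptions, with probability one there are pairs $(\tilde x_L,\tilde C_L)$ equivalent to $(x_L,C_L)$ such that $\tilde x_L\to x$ in $L^2(\R)$ and $\tilde C_L\to C$ weakly as $L\to\infty$.
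\end{theorem}

\begin{proof}
The trace class operators form a separable Banach space, and the operator with kernel $z(t)\overline{z(s)}$ has integrable norm $\norm z_2^2$. The strong law of large numbers holds for integrable random elements of such a space \cite[Corollary~7.10]{LT91}. Hence $\norm{R_L-R}_{\mathrm{tr}}\to0$ almost surely. On this event, \eqref{eq:estimator} gives
\[
\norm{R_{x_L,C_L}-R}_{\mathrm{tr}}\le2\norm{R_L-R}_{\mathrm{tr}}+1/L\longrightarrow0 .
\]
Taking traces shows that $C_L(\mathcal B)\to C(\mathcal B)$.

Every subsequence has a further subsequence along which $x_L\to x_\infty$ weakly in $L^2$ and $C_L\to C_\infty$ weakly on $\mathcal B$. In particular, $C_\infty(\mathcal B)=C(\mathcal B)$. For $f\in L^2$, the functions $(\tau,\nu)\mapsto\langle f,(x_L)_{\tau,\nu}\rangle$ are equicontinuous, so they converge uniformly on $\mathcal B$. It follows that
\[
\langle Rf,f\rangle=\lim\int|\langle f,(x_L)_{\tau,\nu}\rangle|^2\dd C_L=\langle R_{x_\infty,C_\infty}f,f\rangle .
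\]
Thus $R_{x_\infty,C_\infty}=R$. Comparing traces gives $\norm{x_\infty}_2=1$, so $x_L\to x_\infty$ in norm along the subsequence. By Corollary~\ref{cor:compact}, $(x_\infty,C_\infty)$ is equivalent to $(x,C)$.

Choose a metric for the product of the $L^2$ topology and the weak topology on finite positive measures. Each transformation \eqref{eq:equiv} is continuous in this metric. We have therefore shown that every subsequence has a further subsequence along which the distance from $(x,C)$ to the equivalence class of $(x_L,C_L)$ tends to $0$. So this distance tends to $0$ along the whole sequence.
\end{proof}

\section{Conclusion}\label{sec:concl}
For causal waveforms of locally finite energy and admissible WSSUS targets, the second-order statistics of the echo identify the waveform and the scattering function together, up to the equivalence \eqref{eq:equiv}. The sounding signal does not have to be designed or even known, the area of the support plays no role, and a gated record identifies everything that lies inside the gate. For pulses of bounded duration and targets in a bounded region, this gives a consistent blind estimator.

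Two questions are left open. First, Doppler tails of exactly exponential order lie between condition \eqref{eq:tails} and Example~\ref{ex:ingham}. Our proof does not reach them, since Lemma~\ref{lem:divide} uses analyticity on discs of arbitrarily large radius. Second, Theorem~\ref{thm:est} is qualitative. It gives neither a rate of convergence nor an efficient algorithm for \eqref{eq:estimator}, and it would be useful to have both under regularity assumptions on the onset of the pulse.

\end{document}
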